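# A short proof of the equivalence theorem for cohort staircase designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A staircase trial measures each cluster for only a few periods on either side of its switch to the intervention. Pain and Singh (2026) characterised the optimal allocations of clusters to the sequences of such a trial by an equivalence theorem, which they proved using matrix convexity and directional derivatives. We prove the theorem, with unchanged hypotheses and conclusion, by completing one square and distinguishing two cases. The argument needs no convexity, differentiation or duality theorem. It also needs no control of how the least squares fit moves when the allocation changes. The same completed square gives a short proof of their symmetry theorem for Min–Min Designs.

**Keywords:** Cluster randomised trials, $c$-optimality, Equivalence theorem, Staircase trials.

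## 1 Introduction

Cluster randomised trials assign treatments to whole groups, such as hospitals or schools. In a stepped-wedge design the groups start the intervention at staggered times and are measured in every period (Hussey and Hughes, 2007). The staircase design (SCD) of Grantham et al. (2024) reduces this burden by keeping only the periods near each switch. For both designs, precision depends on how the clusters are shared among the sequences (Lawrie et al., 2015; Hooper and Girling, 2026). Choosing the shares is a problem of $c$-optimal design (Watson et al., 2023).

Pain and Singh (2026) studied this problem for cohort SCDs with sequence-specific cluster sizes. Their main theorem, Theorem 3.1 below, shows that an allocation is optimal exactly when it passes one explicit test for each sequence. Their proof starts from the joint convexity of the matrix-fractional function and deduces that the criterion and its domain are convex. It then differentiates through a matrix inverse and applies the first-order condition for a concave maximum.

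Results of this kind have a long history. Kiefer and Wolfowitz (1959) expressed the information about one regression coefficient as a minimum residual sum of squares, and analysed it as a zero-sum game. Whittle (1973) and Kiefer (1974) developed the method of directional derivatives, and Atkinson and Fedorov (1975) treated residual criteria for model discrimination. Pukelsheim (1980, 1993) used convex duality. Theorem 3.1 is essentially the nonsingular case of Theorem 3.1 of Dette and Holland-Letz (2009), who deduce it from Pukelsheim's general theory. They and Sagnol (2011) also extend the geometric characterisation of Elfving (1952) to this setting.

In the formulation of Kiefer and Wolfowitz, sufficiency of the test takes one line, and we keep that classical line. The work lies in necessity, for which we give a direct argument. A sequence that fails the test has a large residual throughout a small ellipsoid, while the current design has a large residual everywhere outside it. A mixture of the two therefore has a large residual everywhere, and so carries more information. Splitting into a near and a far region is an old device, familiar from proofs of the lemma of Finsler (1937) and the approximation criterion of Kolmogorov (1948). Our contribution is to use it here, with a single number serving as both the size of the ellipsoid and the mixing weight, so that nothing remains to be estimated. We have not seen this proof in the design literature. It is given in full in Section S2 of the Supplementary Material below and relies on none of the cited results.

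## 2 Model

An SCD has $S$ sequences, each with $R_0$ control periods followed by $R_1$ intervention periods. Put $n=R_0+R_1$ and $T=S+n-1$. Sequence $s$ is observed in periods $s,\ldots,s+n-1$ and receives a proportion $p_s$ of the $K$ clusters, each of size $m_s$. As in Pain and Singh (2026), the outcome of subject $i$ of cluster $k$ in period $t$ is

$$
Y_{skti}=\beta_t+X_{st}\theta+a_{sk}+CP_{skt}+u_{ski}+\eta_{skti}. \tag{1}
$$

Here $\beta_t$ is a fixed period effect, $X_{st}$ is the treatment indicator and $\theta$ is the treatment effect. The last four terms are independent centred normal effects for cluster, cluster-period, subject and error. Clusters are independent, and the cluster-period effects within a cluster have covariance matrix $\mathbf V_{CP}$.

The $n$ period means of a cluster in sequence $s$ have expectation $\mathbf Z_s\boldsymbol\beta+\mathbf X\theta$, where

$$
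\mathbf Z_s\mathbf x=(x_s,\ldots,x_{s+n-1})^\top\quad(\mathbf x\in\mathbb R^T),
\qquad
\mathbf X=(\mathbf 0_{R_0}^\top,\mathbf 1_{R_1}^\top)^\top .
$$

Their covariance matrix, written $\mathbf V_*^{(s)}$ by Pain and Singh, is

$$
\mathbf V_s=\mathbf V_{CP}+\Bigl(\sigma_a^2+\frac{\sigma_u^2}{m_s}\Bigr)\mathbf 1_n\mathbf 1_n^\top+\frac{\sigma_\eta^2}{m_s}\mathbf I_n .
$$

It is positive definite because $\sigma_\eta^2>0$. Theorem 3.1 uses no other property of $\mathbf V_s$, so it covers both block-exchangeable and decaying correlations. Define

$$
\mathbf A_{\mathbf p}=\sum_{s=1}^S p_s\mathbf Z_s^\top\mathbf V_s^{-1}\mathbf Z_s,\qquad
\mathbf b_{\mathbf p}=\sum_{s=1}^S p_s\mathbf Z_s^\top\mathbf V_s^{-1}\mathbf X,\qquad
c_{\mathbf p}=\sum_{s=1}^S p_s\mathbf X^\top\mathbf V_s^{-1}\mathbf X .
$$

When $\mathbf A_{\mathbf p}\succ0$, put

$$
\mathbf x_{\mathbf p}=\mathbf A_{\mathbf p}^{-1}\mathbf b_{\mathbf p},
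\qquad
f(\mathbf p)=c_{\mathbf p}-\mathbf b_{\mathbf p}^\top\mathbf A_{\mathbf p}^{-1}\mathbf b_{\mathbf p}.
$$

If also $f(\mathbf p)>0$, the generalised least squares (GLS) estimator satisfies (see Section S1)

$$
\operatorname{Var}(\hat\theta)=\frac1{Kf(\mathbf p)}. \tag{2}
$$

## 3 Optimal Design

The proportions are treated as continuous. For fixed cluster sizes, the estimable design space is

$$
\Xi_{\rm est}=\Bigl\{\mathbf p\in\mathbb R_{\ge0}^S:\ \sum_s p_s=1,\ \ \mathbf A_{\mathbf p}\succ0,\ \ f(\mathbf p)>0\Bigr\}.
$$

Individual proportions may be zero. The test for optimality uses the residual sum of squares of each sequence,

$$
q_s(\mathbf x)=(\mathbf X-\mathbf Z_s\mathbf x)^\top\mathbf V_s^{-1}(\mathbf X-\mathbf Z_s\mathbf x)\ \ge0,
\qquad
\delta_s(\mathbf p)=q_s(\mathbf x_{\mathbf p}). \tag{3}
$$

**Theorem 3.1** (Equivalence Theorem; Pain and Singh, 2026). *An allocation $\mathbf p^*\in\Xi_{\rm est}$ has the smallest value of $\operatorname{Var}(\hat\theta)$ in $\Xi_{\rm est}$ if and only if*

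$$
\delta_l(\mathbf p^*)\le f(\mathbf p^*)\qquad\text{for all } l=1,\ldots,S. \tag{4}
$$

The proof, in Section S2, has a statistical reading. A vector $\mathbf x$ is a time trend that tries to imitate the treatment effect, and $q_s(\mathbf x)$ measures how badly it fails in sequence $s$. The information $f(\mathbf p)$ is the average failure of the best imitation, which is $\mathbf x_{\mathbf p}$. If (4) holds, a single trend keeps the information of every allocation at or below $f(\mathbf p^*)$. If (4) fails for sequence $l$, that sequence exposes the trends near $\mathbf x_{\mathbf p^*}$, and $\mathbf p^*$ already exposes all the others.

The cluster sizes may also be optimised. For a given mean size $\bar m>0$, a Min–Min Design (MMD) is a minimiser of the variance over

$$
\Omega_{\bar m}=\Bigl\{(\mathbf p,\mathbf m)\in\mathbb R_{>0}^S\times\mathbb R_{>0}^S:\ \sum_s p_s=1,\ \ \sum_s p_sm_s=\bar m\Bigr\}.
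$$

Let $\mathbf J_k$ be the matrix that reverses the order of $k$ coordinates.

**Theorem 3.2** (Symmetry of the MMD; Pain and Singh, 2026). *Let $R_0=R_1$, let $\theta$ be estimable, and let $\mathbf V_s=\mathbf V(m_s)$, where $\mathbf J_n\mathbf V(m)^{-1}\mathbf J_n=\mathbf V(m)^{-1}$ for every $m$. If the variance has exactly one minimiser $(\mathbf p^*,\mathbf m^*)$ in $\Omega_{\bar m}$, then $p_s^*=p_{S+1-s}^*$ and $m_s^*=m_{S+1-s}^*$ for every $s$.*

The underlying symmetry reverses time and exchanges control with intervention. It is known as centrosymmetry (Bowden et al., 2021; Hooper and Girling, 2026). In Section S3 we apply it directly to the residuals in (3), where it amounts to one substitution.

## 4 Numerical Analysis

A small example shows both outcomes of the test. Take $S=3$, $R_0=R_1=1$ and equal cluster sizes. Suppose that the two period means of a cluster have variance $1$ and correlation $7/8$, and let $\mathbf p=(b,1-2b,b)^\top$ with $0<b<1/2$.

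By (S1), $\mathbf x_{\mathbf p}$ is the unique minimiser of $\sum_sp_sq_s$. By (S3), it therefore satisfies $x_3=1-x_2$ and $x_4=1-x_1$. For such vectors,

$$
q_1=q_3=(1-x_2)^2+\tfrac{64}{15}\bigl\{x_1+\tfrac78(1-x_2)\bigr\}^2,
\qquad q_2=16x_2^2 .
$$

The best $x_1$ removes the term in braces, and $x_2$ then minimises $2b(1-x_2)^2+16(1-2b)x_2^2$.

| $\mathbf p$ | $x_2$ | $\delta_1=\delta_3$ | $\delta_2$ | $f(\mathbf p)$ | Condition (4) |
|---|---|---|---|---|---|
| $(1/3,1/3,1/3)$ | $1/9$ | $64/81$ | $16/81$ | $48/81$ | fails |
| $(2/5,1/5,2/5)$ | $1/5$ | $16/25$ | $16/25$ | $16/25$ | holds |

The second allocation is optimal, and its variance is $25/27$ of that under equal allocation. It agrees with the three-sequence formula of Pain and Singh (2026).

## 5 Discussion

The proof of Theorem 3.1 uses a completed square, the inequality $q_l\ge0$, and the continuity of the polynomial $q_l$ at one point. It removes from the original proof the convexity of the matrix-fractional function, the convexity of the design space, the derivative of the inverse and the first-order optimality criterion. No openness argument is needed to keep the improved design estimable, since its information exceeds $f(\mathbf p^*)>0$.

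The other proofs known to us also need more. Game-theoretic, dual and geometric proofs obtain the inequalities (4) from a minimax theorem or a supporting hyperplane. Differentiating the minimum residual sum of squares requires matrix calculus or an envelope theorem such as that of Danskin (1966). The closest alternative adapts a perturbation proof of the minimax theorem for strictly convex payoffs (see Karlin, 1959). That route avoids derivatives, but it must show that the minimisers of the perturbed problems converge to $\mathbf x_{\mathbf p^*}$ and then pass to the limit. Our inequality (S2) holds at every $\mathbf x$ for one fixed perturbation, so the position of the new minimiser is irrelevant.

The argument does use the hypothesis $\mathbf A_{\mathbf p^*}\succ0$ of Theorem 3.1. Without it the ellipsoid becomes an unbounded cylinder, and we claim no simplification of the general theory of singular designs. The closed-form allocations of Pain and Singh (2026) are separate calculations, which we have not rederived.

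# Supplementary Material

## S1 Variance of the GLS estimator

Summing over the independent clusters, the information matrix for $(\boldsymbol\beta,\theta)$ is

$$
K\sum_{s=1}^Sp_s\,[\mathbf Z_s\ \ \mathbf X]^\top\mathbf V_s^{-1}[\mathbf Z_s\ \ \mathbf X]
=K\begin{pmatrix}\mathbf A_{\mathbf p}&\mathbf b_{\mathbf p}\\ \mathbf b_{\mathbf p}^\top&c_{\mathbf p}\end{pmatrix}.
$$

For $\mathbf p\in\Xi_{\rm est}$, the last diagonal entry of its inverse is the reciprocal of the Schur complement $Kf(\mathbf p)$. This is (2), so minimising the variance means maximising $f$.

## S2 Equivalence Theorem

*Proof of Theorem 3.1.* Put $Q_{\mathbf p}=\sum_sp_sq_s$. Whenever $\mathbf A_{\mathbf p}\succ0$, completing the square gives

$$
Q_{\mathbf p}(\mathbf x)
=c_{\mathbf p}-2\mathbf b_{\mathbf p}^\top\mathbf x+\mathbf x^\top\mathbf A_{\mathbf p}\mathbf x
=f(\mathbf p)+(\mathbf x-\mathbf x_{\mathbf p})^\top\mathbf A_{\mathbf p}(\mathbf x-\mathbf x_{\mathbf p}). \tag{S1}
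$$

Thus $f(\mathbf p)=\min Q_{\mathbf p}$. Write $f^*=f(\mathbf p^*)$ and $\mathbf x^*=\mathbf x_{\mathbf p^*}$.

Suppose that (4) holds. Then every $\mathbf p\in\Xi_{\rm est}$ satisfies $f(\mathbf p)\le\sum_sp_sq_s(\mathbf x^*)\le f^*$, so $\mathbf p^*$ is optimal.

Suppose instead that $q_l(\mathbf x^*)>f^*$ for some $l$. By (S1), the set

$$
E=\{\mathbf x:\ Q_{\mathbf p^*}(\mathbf x)\le(1+\varepsilon)f^*\}
$$

is an ellipsoid centred at $\mathbf x^*$, with diameter proportional to $\sqrt\varepsilon$. Since $q_l$ is continuous, we can fix $\varepsilon>0$ such that $q_l>f^*$ on $E$. Then

$$
Q_{\mathbf p^*}(\mathbf x)+\varepsilon q_l(\mathbf x)>(1+\varepsilon)f^*
\qquad\text{for every }\mathbf x\in\mathbb R^T. \tag{S2}
$$

Indeed, on $E$ we have $Q_{\mathbf p^*}\ge f^*$ and $q_l>f^*$, while off $E$ we have $Q_{\mathbf p^*}>(1+\varepsilon)f^*$ and $q_l\ge0$.

Let $\mathbf p=(\mathbf p^*+\varepsilon\mathbf e_l)/(1+\varepsilon)$, where $\mathbf e_l$ is the $l$th unit vector. Then $\mathbf A_{\mathbf p}\succeq\mathbf A_{\mathbf p^*}/(1+\varepsilon)\succ0$, and (S2) gives $f(\mathbf p)=Q_{\mathbf p}(\mathbf x_{\mathbf p})>f^*>0$. Hence $\mathbf p\in\Xi_{\rm est}$, and $\mathbf p^*$ is not optimal. $\square$

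*Remark.* Two companion facts of Pain and Singh (2026), not used above, also follow from (S1). First, taking $\mathbf x=\mathbf x_{\mathbf p}$ gives $\sum_sp_s\delta_s(\mathbf p)=f(\mathbf p)$, so at an optimum (4) is an equality whenever $p_l^*>0$. Second, $f$ is a minimum of linear functions of $\mathbf p$, so it is concave on the convex set where $\mathbf A_{\mathbf p}\succ0$. Consequently $\Xi_{\rm est}$ is convex and the variance $1/(Kf)$ is convex on it.

## S3 Symmetry of the MMD

*Proof of Theorem 3.2.* On $\Omega_{\bar m}$ every $p_s$ is positive. Hence $\mathbf x^\top\mathbf A_{\mathbf p}\mathbf x=0$ forces $\mathbf Z_s\mathbf x=\mathbf 0$ for all $s$, and so $\mathbf x=\mathbf 0$. Thus $\mathbf A_{\mathbf p}\succ0$ and (S1) applies. We write $Q_{\mathbf p,\mathbf m}$ to show the dependence on the cluster sizes.

Let $\mathbf x'=\mathbf 1_T-\mathbf J_T\mathbf x$. The vectors $\mathbf Z_{S+1-s}\mathbf J_T\mathbf x$ and $\mathbf J_n\mathbf Z_s\mathbf x$ are equal, since both have $j$th entry $x_{s+n-j}$. Also $\mathbf 1_n-\mathbf X=\mathbf J_n\mathbf X$, because $R_0=R_1$. Therefore

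$$
\mathbf X-\mathbf Z_{S+1-s}\mathbf x'=-\mathbf J_n(\mathbf X-\mathbf Z_s\mathbf x).
$$

By hypothesis, $-\mathbf J_n$ preserves the quadratic form of $\mathbf V(m_s)^{-1}$. Applying that form to both sides and summing with weights $p_s$ gives

$$
Q_{\mathbf J_S\mathbf p,\,\mathbf J_S\mathbf m}(\mathbf x')=Q_{\mathbf p,\mathbf m}(\mathbf x). \tag{S3}
$$

The map $\mathbf x\mapsto\mathbf x'$ is a bijection, so these two functions have the same minimum. By (S1) and (2), the reversed design $(\mathbf J_S\mathbf p,\mathbf J_S\mathbf m)$ has the same variance as $(\mathbf p,\mathbf m)$. It also lies in $\Omega_{\bar m}$. A unique minimiser must therefore equal its own reversal. $\square$
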